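# Sharp High-Accuracy Communication Bounds for Partitioned Linear Systems and the Truncated SPIKE Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its partitions are long enough, the truncated SPIKE algorithm solves a strictly diagonally dominant system of bandwidth $k$ by passing $k^2+2k$ numbers across each partition line in two rounds. We prove that, to leading order at high accuracy, no two-round algorithm communicates less in the worst case. This follows from a general law. Let a strictly diagonally dominant system with $N$ unknowns be distributed by block rows, and let its $K$ coupling coefficients fill dense blocks in a symmetric or, more generally, balanced pattern. To give each processor the unknowns in its equations to $L$ bits in $r$ rounds, it is necessary and sufficient to broadcast $(N+K/r)L$ bits, up to terms logarithmic in $L$. The lower bound allows arbitrary local computation and arbitrary messages. For banded systems with truncation error at most $\tau$, we determine the cost up to such terms when $\tau^r\le 2^{-L}$. Beyond this threshold we determine it up to the share of two processors, for all $\tau$ below an explicit bound.

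## 1. Introduction

A linear system $Rz=g$ is *partitioned* among $p\ge2$ processors if processor $i$ owns a subvector $z_i\in\mathbb R^{n_i}$ and holds the equations

$$
z_i+M_iy_i=g_i. \tag{1.1}
$$

Here $y_i\in\mathbb R^{m_i}$, $m_i\ge1$, is a prescribed list of unknowns owned by other processors, and $M_i$ is a dense $n_i$ by $m_i$ matrix. There are $N=\sum n_i$ unknowns and $K=\sum n_im_i$ coupling coefficients. The pattern is *balanced* if each unknown of processor $i$ occurs in exactly $m_i$ equations of other processors. Every symmetric pattern of dense blocks is balanced, whatever the block sizes.

The SPIKE algorithms of Sameh and Kuck [17] and Polizzi and Sameh [16] reduce a banded system to the form (1.1). Mikkelsen and Manguoglu [14] proved that the reduction preserves the degree of diagonal dominance, and they found a tight bound on the error made by truncating the reduced system. They identified the small amount of communication as the advantage of truncation. This leaves a basic question: how much communication does the problem itself require?

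We answer this question at high accuracy. Section 2 gives the model and an algorithm, and section 3 develops the entropy inequalities behind the lower bound. In section 4 we show that a balanced, strictly diagonally dominant system costs, to leading order,

$$
N+K/r
$$

words of $L$ bits when it is solved to accuracy $2^{-L}$ in $r$ rounds of broadcasts. In section 5 we treat banded systems with degree of dominance $d$, partitions of size $qk$, and truncation error at most $\tau$. The leading cost per partition line is

$$
2kL+2k^2\,\frac Lr+2k^2\Bigl(\frac Lr-\log_2\frac1\tau\Bigr)_+ \tag{1.2}
$$

bits. When the last term vanishes, the upper and lower bounds match for every $p$. Otherwise we assume $\tau\le(2d)^{-q}$, and the total lies between $p-3$ and $p-1$ times (1.2). All these statements require $L/r$ to be large compared with the logarithm $\Lambda$ defined below.

The communication bounds of Ballard, Demmel, Holtz, and Schwartz [3] and the tradeoffs of Solomonik, Carson, Knight, and Demmel [19] concern prescribed families of arithmetic operations. Dereziński, Epperly, and Meyer [9] bound the number of matrix-vector products. For exact computation, quadratic bounds were proved by Abelson [1] and Luo and Tsitsiklis [13] for smooth or algebraic messages, and by Vempala, Wang, and Woodruff [21] for integer data. For approximate solution of related optimization problems, the unrestricted bounds in [11, 12, 20] are proportional to the number of unknowns and correspond to our term $NL$. Arjevani and Shamir [2] proved a quadratic bound for one round, while their bounds for several rounds restrict the form of the iterates. Related questions about memory and precision in regression are studied in [15, 18]. We know of no earlier bound which gives the term $KL/r$.

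Our algorithm combines known ideas, namely iterative refinement with a low precision matrix [6] and the transmission of new digits only [11, 20]. The lower bound is the new part. It measures information as in [4], and it uses the chain rule argument behind Shearer's inequality [7]. It also recovers an affine subspace from independent points on it, a device from the integral geometry of Busemann [5] and Drury [10].

Norms are infinity norms, logarithms have base 2, and the constants in $O(\cdot)$ are absolute. A matrix has *degree at least* $d>1$ if each diagonal entry is nonzero and at least $d$ times as large in modulus as the sum of the other moduli in its row. By [14, Corollary 3.2],

$$
[A,\ F]\text{ has degree at least }d\quad\Longrightarrow\quad\|A^{-1}F\|\le1/d. \tag{1.3}
$$

Throughout, $L\ge1$ and

$$
\kappa=\frac d{d-1},\qquad \Lambda=\log(2\kappa dNL).
$$

## 2. The model and the algorithm

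An algorithm works in $r$ rounds. In each round, every processor broadcasts a self-delimiting string of bits. The string may be any measurable function of the processor's data, the messages of earlier rounds, and shared random numbers. Local computation is exact and free, and the pattern and parameters are known to all.

The *cost* is the largest possible total number of bits. A broadcast bit is counted once, so our lower bounds also hold when messages have only one recipient.

An algorithm for (1.1) has *accuracy* $2^{-L}$ if processor $i$ returns $\hat y_i$ with

$$
\mathbb E\max_i\|\hat y_i-y_i\|\le2^{-L}
$$

whenever $\|M_i\|\le1/d$ for all $i$ and $\|z\|\le1$. The expectation is over the random numbers.

We next recall how (1.1) arises from a banded system $Ax=f$. Let $A$ have $k$ subdiagonals, $k$ superdiagonals, and degree at least $d$. Each processor holds $qk$ consecutive equations, where $q\ge2$ is an integer. Let $v_{i-1}$ and $u_i$ denote the top and bottom $k$ entries of the $i$th part $x_i$ of the solution. Multiplication by the inverse of the diagonal block $A_i$ gives

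$$
x_i+W_iu_{i-1}+V_iv_i=A_i^{-1}f_i, \tag{2.1}
$$

where $u_0=v_p=0$. The top and bottom rows of (2.1) are

$$
\begin{bmatrix}v_{i-1}\\u_i\end{bmatrix}
+\begin{bmatrix}W_i^{(t)}&V_i^{(t)}\\W_i^{(b)}&V_i^{(b)}\end{bmatrix}
\begin{bmatrix}u_{i-1}\\v_i\end{bmatrix}
=\begin{bmatrix}g_i^{(t)}\\g_i^{(b)}\end{bmatrix}. \tag{2.2}
$$

Without the equations for $v_0$ and $u_p$, this is the reduced system. It has the form (1.1) with $N=2k(p-1)$. By (1.3), $\|[W_i,V_i]\|\le1/d$, so (2.1) turns an approximation of $y_i$ into an approximation of $x_i$ which is at least as accurate.

We call $W_i^{(t)},V_i^{(b)}$ the *near tips* and $V_i^{(t)},W_i^{(b)}$ the *far tips*. Deleting the far tips from $R$ leaves a block diagonal matrix $T$, with one block for each partition line. By [14, Theorem 3.8], the truncation error satisfies

$$
\|R-T\|\le d^{-q}. \tag{2.3}
$$

The following algorithm applies to any system (1.1). Put $\rho=2^{-L/r}$, $\eta=\rho/(4\kappa N)$, and $z^{(0)}=0$.

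**Stage 1.** Processor $i$ rounds each entry of $M_i$ toward zero to a multiple of $\eta$ and includes the result in its first message. This defines a matrix $\tilde R$.

**Stage 2.** In round $t=1,\dots,r$, processor $i$ computes its rows of $s=g-Rz^{(t-1)}$, rounds them to multiples of $\eta\rho^{t-1}$, and broadcasts them. This defines $\tilde s$. All processors set $z^{(t)}=z^{(t-1)}+\tilde R^{-1}\tilde s$.

**Stage 3.** Processor $i$ reads $\hat y_i$ from $z^{(r)}$.

In the *truncated variant* for banded systems, the far tips of $\tilde R$ are set to zero and are not sent. The two processors adjacent to a line can then update its unknowns by themselves, so each bit goes to a single neighbor.

**Theorem 2.1.** *The algorithm has accuracy $2^{-L}$. If the $j$th coupling coefficient is known to have modulus at most $2^{-D_j}$, then the cost is at most*

$$
NL+\sum_{j=1}^K(L/r-D_j)_++O((K+rN)\Lambda).
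$$

*The truncated variant has the same accuracy if $\|R-T\|\le\rho/(2\kappa)$.*

*Proof.* In both variants $\|\tilde R-I\|\le1/d$, so $\|\tilde R^{-1}\|\le\kappa$. Moreover, $\|\tilde R-R\|\le N\eta+\rho/(2\kappa)$. Suppose that $\|z-z^{(t-1)}\|\le\rho^{t-1}$. From

$$
z-z^{(t)}=\tilde R^{-1}\bigl((\tilde R-R)(z-z^{(t-1)})+s-\tilde s\bigr)
$$

we obtain

$$
\|z-z^{(t)}\|\le\bigl(\kappa(N+1)\eta+\rho/2\bigr)\rho^{t-1}\le\rho^t.
$$

The accuracy follows by induction. Since $\|s\|\le2\rho^{t-1}$, each entry of $\tilde s$ takes $L/r+O(\Lambda)$ bits. The $j$th coefficient takes at most $(L/r-D_j)_++O(\Lambda)$ bits. ∎

In each round this algorithm gains as many bits of accuracy as it has published about each coefficient. We will show that no encoding of the data does better.

## 3. The entropy of the solution

We write $h$ for differential entropy, $H$ for discrete entropy, and $I(\cdot\,;\cdot)$ for mutual information; see [8] for their elementary properties. We begin with two general lemmas. The first says that independent samples from a distribution of large entropy span a large simplex.

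**Lemma 3.1.** *Let $y\in[-1,1]^m$ have a uniformly bounded conditional density given $\Omega$, and put $b=h(y\mid\Omega)$. Let $y^0,\dots,y^m$ be conditionally independent copies of $y$, and let $Y$ be the square matrix with columns $(1,y^l)$. Then*

$$
\mathbb E\log|\det Y|\ge b-O\bigl(m\log(2m+|b|)\bigr).
$$

*Proof.* The expectation is finite, because the density is bounded and the logarithm of the modulus of a nonzero polynomial is locally integrable. Hadamard's inequality gives $\log|\det Y|\le\gamma$, where $\gamma=\frac{m+1}2\log(m+1)$. Put $\Delta=\gamma-\mathbb E\log|\det Y|>0$.

Let $y$ be one more conditionally independent copy, and write

$$
y=y^0+\sum_{l=1}^m\lambda_l(y^l-y^0).
$$

This change of variables has Jacobian $|\det Y|$, so

$$
b=h(y\mid Y,\Omega)=h(\lambda_1,\dots,\lambda_m\mid Y,\Omega)+\mathbb E\log|\det Y|.
$$

By Cramer's rule, $\lambda_l=\det Y_l/\det Y$, where $Y_l$ has the same distribution as $Y$. Hence

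$$
\mathbb E\log|\lambda_l|=0,\qquad \mathbb E\bigl|\log|\lambda_l|\bigr|\le2\Delta.
$$

The function $\varphi(s)=(8\Delta|s|)^{-1}\exp\bigl(-|\ln|s||/(2\Delta)\bigr)$ is a probability density on $\mathbb R$, and $-\mathbb E\log\varphi(\lambda_l)\le\log(16\Delta)$. Entropy is at most cross entropy with respect to $\prod_l\varphi(\lambda_l)$. Therefore

$$
b\le\mathbb E\log|\det Y|+m\log(16\Delta). \tag{3.1}
$$

Since $m\log(16\Delta)\le\Delta/2+O(m\log2m)$, inequality (3.1) implies $\Delta\le2|b|+O(m\log2m)$. Inserting this bound in (3.1) completes the proof. ∎

The second lemma deals with the feedback between two coupled sets of equations.

**Lemma 3.2.** *Let $(M,g)$ and $(M',g')$ be independent, with $\|M\|,\|M'\|\le1/2$ and $\operatorname{rank}M\le\nu$. Suppose that $g$ has a conditional density given $M$, and that $g'$ has one given $M'$. Let*

$$
u+Mv=g,\qquad v+M'u=g'.
$$

*If the entropies below are finite, then*

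$$
\bigl|h(u,v)-h(u\mid M',g')-h(v\mid M,g)\bigr|\le3\nu.
$$

*Proof.* Let $\phi$ and $\phi'$ be the two conditional densities. For fixed vectors $u,v$, define

$$
\alpha(u,v)=\mathbb E\,\phi(u+Mv\mid M),\qquad
\beta(u,v)=\mathbb E\,\phi'(v+M'u\mid M').
$$

The matrix $MM'$ has at most $\nu$ nonzero eigenvalues, all of modulus at most $1/4$. Thus $J=\det(I-MM')=\det(I-M'M)$ lies in $[2^{-\nu},2^\nu]$.

The density of the solution is $\mathbb E[J\,\phi(u+Mv\mid M)\,\phi'(v+M'u\mid M')]$. By independence, it is within a factor $2^\nu$ of $\alpha\beta$.

Given $(M',g')$, we have $g=(I-MM')u+Mg'$. The conditional density of $u$ is therefore within a factor $2^\nu$ of $\alpha(u,g'-M'u)$. In the same way, the conditional density of $v$ given $(M,g)$ is within that factor of $\beta(g-Mv,v)$.

At the actual solution, these last two expressions equal $\alpha(u,v)$ and $\beta(u,v)$. Take logarithms and expectations. ∎

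We now give (1.1) a random input. Processor $i$ holds a random element $Z_i$, which determines $X_i=(M_i,g_i)$ and may contain further information. We call the input *regular* if

- $Z_1,\dots,Z_p$ are independent;
- $\|M_i\|\le1/2$ for all $i$, and $\|z\|\le1$;
- each $X_i$ has a bounded density, and the conditional density of $g_i$ given $M_i$ is at most 1.

A set of processors used as a subscript collects the corresponding objects, and $-i$ stands for all processors except $i$.

Fix a regular input and a deterministic algorithm of cost $B$. Let $\Pi_t$ consist of the messages of the first $t$ rounds. A *transcript* $\Pi$ is some $\Pi_t$ together with the messages of a fixed, possibly empty, set of processors in round $t+1$. Clearly $H(\Pi)\le B$. The inputs which produce a given value of $\Pi$ form a product set, because each message constrains only its sender. Hence **the $Z_i$ remain independent given any transcript**.

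Let $S$ be a set of processors and $C$ its complement. By (1.3), the equations of $C$ express $z_C$ as an affine function of $z_S$, with linear part of norm at most $1/2$. Substitution in the equations of $S$ gives

$$
(I+F)z_S=g_S+w,\qquad\|F\|\le1/2, \tag{3.2}
$$

where $F$ and $w$ depend only on $Z_C$ and the matrices $M_j$. Given $Z_C$, the density of $z_S$ is thus at most $2^{\dim z_S}$, and that of any subvector is at most $4^N$.

These densities remain bounded after conditioning on $\Pi$, which takes finitely many values. The corresponding entropies lie in $[-2N-B,\,N]$. In particular, all entropies below are finite.

Define

$$
a_i(\Pi)=h(z_i\mid Z_{-i},\Pi),\qquad b_i(\Pi)=h(y_i\mid Z_i,\Pi).
$$

The first measures what the other processors together do not know about $z_i$. The second measures what processor $i$ does not know about $y_i$. From (3.2) with $S=\{i\}$ we have

$$
a_i(\Pi_0)\ge-n_i. \tag{3.3}
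$$

**Corollary 3.3.** *Let $\nu_i=\min(n_i,m_i)$. For every transcript, every $i$, and every set $S$,*

$$
h(z_i,y_i\mid\Pi)\le a_i(\Pi)+b_i(\Pi)+3\nu_i, \tag{3.4}
$$

$$
h(z_S\mid\Pi)\ge\sum_{i\in S}\bigl(a_i(\Pi)-3\nu_i\bigr). \tag{3.5}
$$

*Proof.* The equations of the processors other than $i$ give a relation $y_i+M'z_i=g'$, determined by $Z_{-i}$, with $\|M'\|\le1/2$. Given the matrices, $g'$ is the image of $g_{-i}$ under a surjective linear map, so it has a density. Apply Lemma 3.2 to this relation and (1.1), conditionally on $\Pi$. By conditional independence, conditioning on $(M',g')$ or $X_i$ has the same effect as conditioning on $Z_{-i}$ or $Z_i$, respectively. This proves (3.4).

For (3.5), let $C$ be the complement of $S$, choose $i\in S$, and put $S'=S\setminus\{i\}$. Condition on $(Z_C,\Pi)$. The equations of $C\cup\{i\}$ express $z_i$ as an affine function of $z_{S'}$, and those of $C\cup S'$ express $z_{S'}$ as an affine function of $z_i$.

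These two functions are conditionally independent. Their linear parts have norm at most $1/2$ by (1.3). The first linear part has $M_i$ as a left factor, so its rank is at most $\nu_i$. Given the matrices, the constant terms are invertible affine images of $g_i$ and $g_{S'}$, as in (3.2). Lemma 3.2 yields

$$
h(z_S\mid Z_C,\Pi)\ge a_i(\Pi)+h(z_{S'}\mid Z_C,Z_i,\Pi)-3\nu_i.
$$

Induction on $|S|$ bounds $h(z_S\mid Z_C,\Pi)$ from below by the right-hand side of (3.5). Removing the condition $Z_C$ cannot decrease entropy. ∎

We can now limit the effect of one message, however long it is.

**Lemma 3.4.** *For every $i$ and $1\le t\le r$,*

$$
m_ia_i(\Pi_t)\ge n_ib_i(\Pi_{t-1})+h(X_i\mid\Pi_r)-a_i(\Pi_r)-O\bigl(n_im_i\log(N+B)\bigr).
$$

*Proof.* Write $n=n_i$ and $m=m_i$. Let $\Pi$ consist of $\Pi_{t-1}$ and the message of processor $i$ in round $t$. That message is a function of $(Z_i,\Pi_{t-1})$, and the other messages of the round are functions of $(Z_{-i},\Pi_{t-1})$. Hence

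$$
b_i(\Pi)=b_i(\Pi_{t-1}),\qquad a_i(\Pi)=a_i(\Pi_t). \tag{3.6}
$$

Given $(X_i,\Pi)$, draw independent copies $y^0,\dots,y^m$ of $y_i$, and put $z^l=g_i-M_iy^l$. With $Y$ as in Lemma 3.1,

$$
[z^0,\dots,z^m]=[g_i,\,-M_i]\,Y.
$$

The map $(X_i,y^0,\dots,y^m)\mapsto(z^0,\dots,z^m,y^0,\dots,y^m)$ is therefore injective outside a null set, with Jacobian $|\det Y|^n$. Given $\Pi$, each pair $(z^l,y^l)$ has the distribution of $(z_i,y_i)$. Also $h(y_i\mid X_i,\Pi)=b_i(\Pi)$. Subadditivity of entropy gives

$$
(m+1)\,h(z_i,y_i\mid\Pi)\ge h(X_i\mid\Pi)+(m+1)\,b_i(\Pi)+n\,\mathbb E\log|\det Y|.
$$

We apply (3.4) on the left and Lemma 3.1 on the right, and obtain

$$
m\,a_i(\Pi)\ge n\,b_i(\Pi)+h(X_i\mid\Pi)-a_i(\Pi)-O\bigl(nm\log(N+B)\bigr). \tag{3.7}
$$

Finally, $z_i$ is a function of $(X_i,Z_{-i})$, and $X_i$ is independent of $Z_{-i}$ given either $\Pi$ or $\Pi_r$. Thus

$$
\begin{aligned}
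a_i(\Pi)-a_i(\Pi_r)&=I(z_i;\Pi_r\mid Z_{-i},\Pi)\\
&\le I(X_i;\Pi_r\mid Z_{-i},\Pi)=h(X_i\mid\Pi)-h(X_i\mid\Pi_r).
\end{aligned}
$$

So $h(X_i\mid\Pi)-a_i(\Pi)\ge h(X_i\mid\Pi_r)-a_i(\Pi_r)$. Insert this and (3.6) in (3.7). ∎

Lemma 3.4 bounds $a_i$ in terms of $b_i$. To iterate it, we need an inequality in the other direction. We say that positive weights $\omega_i$ *balance* the pattern if, for every $i$ and every scalar unknown $\zeta$ owned by $i$,

$$
\sum_{j:\ \zeta\text{ occurs in }y_j}\omega_jn_j=\omega_im_i. \tag{3.8}
$$

A balanced pattern is one for which unit weights will do. Put $K_\omega=\sum\omega_in_im_i$.

**Lemma 3.5.** *If the weights balance the pattern, then for every transcript*

$$
\sum_i\omega_in_ib_i(\Pi)\ge\sum_i\omega_im_ia_i(\Pi)-9K_\omega.
$$

*Proof.* Put $w_i=\omega_i(n_i+m_i)$ and $w_{p+1}=0$. Number the processors so that $w_1\ge\dots\ge w_p$, and order the scalar unknowns accordingly.

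Expand each $h(z_i,y_i\mid\Pi)$ by the chain rule in this order. Conditioning each term on all earlier unknowns can only decrease it. Now multiply by $\omega_in_i$ and sum. By (3.8), each unknown of processor $i$ receives the total weight $w_i$. Using (3.5), we find

$$
\begin{aligned}
\sum_i\omega_in_i\,h(z_i,y_i\mid\Pi)
&\ge\sum_iw_i\,h(z_i\mid z_1,\dots,z_{i-1},\Pi)\\
&=\sum_j(w_j-w_{j+1})\,h(z_1,\dots,z_j\mid\Pi)\\
&\ge\sum_iw_i\bigl(a_i(\Pi)-3\nu_i\bigr).
\end{aligned}
$$

Bound the left-hand side by (3.4), and use $3(2n_i+m_i)\nu_i\le9n_im_i$. ∎

## 4. The lower bound

We first bound the information which the messages must reveal about the data.

**Theorem 4.1.** *Let the input be regular, and let the weights $\omega_i$ balance the pattern. Suppose that a deterministic algorithm with $r$ rounds and cost $B$ satisfies $\mathbb E\|\hat y_i-y_i\|\le2^{-\ell}$ for all $i$, where $\ell$ is real and the expectation is over the input. Then*

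$$
-\sum_i\omega_i\,h(X_i\mid\Pi_r)\ge\sum_i\omega_in_i\Bigl(1+\frac{m_i}r\Bigr)\ell-O\bigl(K_\omega\log(N+B)\bigr).
$$

*Proof.* By (3.8), every entry of $z_i$ is estimated by some other processor. A real variable with mean absolute value at most $2^{-\ell}$ has entropy at most $\log(2e)-\ell$. Hence

$$
a_i(\Pi_r)\le-n_i(\ell-3). \tag{4.1}
$$

Put $\Phi_t=\sum\omega_im_ia_i(\Pi_t)$. Lemmas 3.4 and 3.5, together with (4.1), give

$$
\Phi_t\ge\Phi_{t-1}+\sum_i\omega_i\bigl(h(X_i\mid\Pi_r)+n_i\ell\bigr)-O\bigl(K_\omega\log(N+B)\bigr).
$$

We have $\Phi_0\ge-K_\omega$ by (3.3), and $\Phi_r\le-K_\omega(\ell-3)$ by (4.1). Sum over $t=1,\dots,r$ and divide by $r$. ∎

**Theorem 4.2.** *Fix a balanced pattern and $d>1$. Let $B^*$ be the least cost of an $r$-round algorithm for (1.1) with accuracy $2^{-L}$. Then*

$$
\Bigl(N+\frac Kr\Bigr)L-O(K\Lambda)\ \le\ B^*\ \le\ \Bigl(N+\frac Kr\Bigr)L+O\bigl((K+rN)\Lambda\bigr).
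$$

*In particular, $B^*/L\to N+K/r$ as $L\to\infty$ with the other parameters fixed.*

*Proof.* The upper bound is Theorem 2.1 with $D_j=0$.

For the lower bound, consider an algorithm of cost $B$. We may assume $B\le(N+K)L$, so that $\log(N+B)=O(\Lambda)$. Choose all data independently and uniformly, the coupling coefficients in $[-1/(2dN),1/(2dN)]$ and the entries of $g$ in $[-1/2,1/2]$. This input is admissible and regular, and $h(X_i)=-n_im_i\log(dN)$.

By averaging, we can fix the random numbers of the algorithm so that its mean error on this input is at most $2^{-L}$. Since the $X_i$ are independent,

$$
B\ge H(\Pi_r)\ge\sum_iI(X_i;\Pi_r)=-K\log(dN)-\sum_ih(X_i\mid\Pi_r).
$$

Theorem 4.1 with unit weights completes the proof. ∎

For example, a dense matrix divided into $p$ equal block rows has $K=N^2(1-1/p)$. A sparse matrix with symmetric pattern and one row per processor has $K$ equal to its number of off-diagonal positions. In each case the communication in excess of $N$ words is, to leading order, inversely proportional to the number of rounds.

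## 5. Banded systems

Fix $k$, $p\ge2$, $q\ge2$, and $d>1$. For $0\le\tau\le1$, let $\mathcal A(\tau)$ be the class of banded systems from section 2 with $\|x\|\le1$ and $\|R-T\|\le\tau$. By (2.3), the last condition is no restriction when $\tau\ge d^{-q}$. Processor $i$ must now return only its own part $\hat x_i$, and accuracy $2^{-L}$ means $\mathbb E\|\hat x-x\|\le2^{-L}$.

The blocks which couple adjacent partitions are triangular. We must therefore show that the tips can nevertheless vary freely.

**Lemma 5.1.** *Let $\epsilon=1/(C_0d)$, where $C_0$ is a sufficiently large absolute constant. Let $0\le\tau\le(2d)^{-q}$ and $s=\epsilon\tau$. For each $i$, prescribe the matrix in (2.2) as*

$$
M_i=\epsilon\begin{bmatrix}I+F_{i1}&s(I+F_{i2})\\ s(I+F_{i3})&I+F_{i4}\end{bmatrix}, \tag{5.1}
$$

*where the entries of the $F_{ij}$ lie in $[-\epsilon/k,\epsilon/k]$, and prescribe $g_i\in[-1/2,1/2]^{2k}$. Then the equations (2.2), with $u_0=v_p=0$, arise from a system in $\mathcal A(\tau)$ whose $i$th block row depends only on $(M_i,g_i)$. Moreover, $\|M_i\|\le1/2$ and $\|M_i^{-1}\|\le2/\epsilon$.*

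*Proof.* Block inversion gives

$$
\epsilon M_i^{-1}=\begin{bmatrix}P_1&-sQ_1\\-sQ_2&P_2\end{bmatrix},
$$

where each $P_j$ and $Q_j$ is $I+O(\epsilon)$ in norm. This and (5.1) give the two norm bounds.

Let $\operatorname{up}$ denote the strictly upper triangular part, which does not increase the infinity norm. The map $G\mapsto-\operatorname{up}((I+G)(Q_1-I))$ is a contraction, and its fixed point has norm $O(\epsilon)$. Thus there is an upper triangular $G_1=I+O(\epsilon)$ for which $G_1Q_1$ is lower triangular. Similarly, there is a lower triangular $G_2=I+O(\epsilon)$ for which $G_2Q_2$ is upper triangular.

Split $x_i$ into blocks $\xi_1,\dots,\xi_q$ of length $k$, and write $\xi_0=u_{i-1}$ and $\xi_{q+1}=v_i$. As interior equations take

$$
\xi_j-\frac1{2d}(\xi_{j-1}+\xi_{j+1})=0,\qquad2\le j\le q-1. \tag{5.2}
$$

They imply $\xi_2=\sigma\xi_1+\theta\xi_q$ and $\xi_{q-1}=\theta\xi_1+\sigma\xi_q$ for scalars $\sigma,\theta\in[0,1]$. For $q=2$ we take $\sigma=0$ and $\theta=1$. The Neumann series for (5.2) has nonnegative terms, so $\theta\ge(2d)^{2-q}$. In particular, $s/\theta\le\epsilon$.

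Multiplying (2.2) by the nonsingular matrix $\operatorname{diag}(G_1,G_2)\,\epsilon M_i^{-1}$ gives two equations with left-hand sides

$$
\epsilon G_1\xi_0+G_1P_1\xi_1-sG_1Q_1\xi_q,\qquad
-sG_2Q_2\xi_1+G_2P_2\xi_q+\epsilon G_2\xi_{q+1}.
$$

Substitute $\xi_q=(\xi_2-\sigma\xi_1)/\theta$ in the first and $\xi_1=(\xi_{q-1}-\sigma\xi_q)/\theta$ in the second. Together with (5.2), the resulting equations are equivalent to (2.2) and (5.2).

They are block tridiagonal, with upper triangular subdiagonal blocks and lower triangular superdiagonal blocks, so the bandwidth is $k$. In the first and last equations the diagonal block is $I+O(\epsilon)$ and the other blocks are $O(\epsilon)$. The degree is therefore at least $d$ when $C_0$ is large. In the end partitions we omit the terms containing $u_0$ and $v_p$.

The far tips have norm at most $\epsilon s(1+\epsilon)\le\tau$. Finally, (2.2) gives $\|u_i\|,\|v_i\|\le1$ for all $i$, and (5.2) extends this bound to all of $x$. ∎

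**Theorem 5.2.** *Let $B^*$ be the least cost of an $r$-round algorithm with accuracy $2^{-L}$ on $\mathcal A(\tau)$. Put $D=\log(1/\tau)$, with $D=\infty$ if $\tau=0$, and*

$$
c_0=2kL+2k^2L/r,\qquad c=c_0+2k^2(L/r-D)_+.
$$

*Then*

$$
(p-1)c_0-O(pk^2\Lambda)\le B^*\le(p-1)c+O\bigl(pk(k+r)\Lambda\bigr). \tag{5.3}
$$

*If $\tau\le(2d)^{-q}$, then also*

$$
B^*\ge(p-3)c-O(pk^2\Lambda). \tag{5.4}
$$

*Proof.* The reduced system has $2(p-1)k^2$ coefficients in near tips and $2(p-2)k^2$ in far tips. The upper bound follows from Theorem 2.1.

For the lower bounds, consider an algorithm of cost $B$. We may assume $B\le pc$, so $\log(N+B)=O(\Lambda)$. Choose the entries of all $F_{ij}$ and $g_i$ in Lemma 5.1 independently and uniformly. Fix the random numbers as before, and write $\Pi=\Pi_r$. Since $y_i=M_i^{-1}(g_i-z_i)$, processor $i$ obtains from $\hat x_i$ an estimate of $y_i$ with mean error at most $2^{-\ell}$, where $\ell=L-\log(2/\epsilon)$.

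*The lower bound in (5.3).* Use Lemma 5.1 with $s=0$. These systems belong to $\mathcal A(\tau)$ for every $\tau$. The equations at line $j$ involve only

$$
\Xi_j=(V_j^{(b)},g_j^{(b)}),\qquad\Xi_j'=(W_{j+1}^{(t)},g_{j+1}^{(t)}).
$$

Regard processors $1,\dots,j$ as one processor and the rest as another. They solve a system with regular input and $n_1=n_2=m_1=m_2=k$. Both $h(\Xi_j)$ and $h(\Xi_j')$ equal $k^2\log(2\epsilon^2/k)$, so Theorem 4.1 gives

$$
I(\Xi_j;\Pi)+I(\Xi_j';\Pi)\ge c_0-O(k^2\Lambda).
$$

The $2(p-1)$ objects $\Xi_j,\Xi_j'$ are independent. The sum of the left-hand sides over $j$ is therefore at most $H(\Pi)\le B$.

*The bound (5.4).* By (5.3), we may assume $D<L/r$. Then $\tau>0$ and

$$
c=2kL+4k^2L/r-2k^2D.
$$

Use Lemma 5.1 with $s=\epsilon\tau$. The data $X_i=(M_i,g_i)$ have entropy $-2k^2D-O(k^2\Lambda)$. Put $I_i=I(X_i;\Pi)$, so that $\sum I_i\le B$.

If at most two processors have $I_i<c$, then (5.4) holds. Otherwise let $e$ and $e'$ be the first and last such processors, so that $e'\ge e+2$. Merge processors $1,\dots,e$ into one processor, and merge $e',\dots,p$ into another.

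The equations of the processors before $e$, together with the top equation of processor $e$, determine $u_{e-1}$ as an affine function of $v_e$. This function does not involve $\Xi_e=(V_e^{(b)},g_e^{(b)})$. The bottom equation of processor $e$ thus becomes

$$
u_e+\bar Vv_e=\bar g,
$$

where $(\bar V,\bar g)$ equals $\Xi_e$ plus a function of the collection $\Theta$ of all remaining data. By (1.3), $\|\bar V\|\le1/2$. Since $\Xi_e$ is uniform and independent of $\Theta$, the density conditions for a regular input hold. Moreover,

$$
h(\bar V,\bar g\mid\Pi)\ge h(\Xi_e)-I(\Xi_e;\Pi\mid\Theta)\ge-I_e-O(k^2\Lambda),
$$

because $I(\Xi_e;\Pi\mid\Theta)\le I(X_e;\Pi\mid X_{-e})=I_e$. The same argument applies at the other end.

Give the two merged processors weight 2 and the processors between them weight 1. Each unknown of the resulting system is used by exactly one processor other than its owner, and $\omega_in_i=\omega_im_i=2k$ throughout. The weights therefore balance the pattern. Theorem 4.1 gives

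$$
\begin{aligned}
2I_e+2I_{e'}+\sum_{e<i<e'}I_i
&\ge(e'-e-1)c+4kL+4k^2L/r-O(pk^2\Lambda)\\
&\ge(e'-e)c-O(pk^2\Lambda).
\end{aligned}
$$

Since $I_e+I_{e'}<2c$, processors $e,\dots,e'$ contribute at least $(e'-e-2)c-O(pk^2\Lambda)$ to $\sum I_i$. Each of the other $p-(e'-e+1)$ processors contributes at least $c$. This proves (5.4). ∎

In the truncated SPIKE algorithm of [14, 16], processor $j+1$ sends $W_{j+1}^{(t)}$ and $g_{j+1}^{(t)}$ to processor $j$. The latter solves one block of the truncated system and sends back its approximation of $u_j$. It already has the approximation of $v_j$, so two rounds and $k^2+2k$ numbers per line suffice.

**Corollary 5.3.** *Consider all banded systems from section 2 with $\|x\|\le1$. If $q\log d\ge L/r+\log(2\kappa)$, then*

$$
B^*=(p-1)\Bigl(\frac{2k^2}r+2k\Bigr)L+O\bigl(pk(k+r)\Lambda\bigr),
$$

*and the truncated variant attains this value using only messages between neighbors. If $q\log d\ge L+\log(4\kappa)$, then the truncated SPIKE algorithm attains it for $r=2$, with words of $L+O(\Lambda)$ bits.*

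*Proof.* The first statement follows from (2.3), Theorem 2.1, and (5.3).

For the second, round the near tips and right-hand sides as in the truncated variant with one round and accuracy $2^{-L-1}$. Processor $j$ then computes its block of $z^{(1)}$, whose error is at most $2^{-L-1}$. Rounding the vector it sends back adds at most another $2^{-L-1}$. ∎

What happens when the partitions are short? For the class of all systems, we may take $\tau=d^{-q}$ in the upper bound and $\tau=(2d)^{-q}$ in (5.4). If $L\to\infty$ with the other parameters fixed, the cost lies asymptotically between $p-3$ and $p-1$ times $4k^2/r+2k$ words. For large $p$, the loss of truncation therefore doubles the quadratic term.

That upper bound uses broadcasts. On a linear array of processors, a large truncation error makes the accuracy unattainable at any cost.

**Theorem 5.4.** *Let $p\ge r+2$ and $0<\tau\le(2d)^{-q}$. If an $r$-round algorithm sends messages only between neighbors and has accuracy $2^{-L}$ on $\mathcal A(\tau)$, then*

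$$
L/r\le\log(1/\tau)+O(\log2d).
$$

*Proof.* Take all $F_{ij}=0$ in Lemma 5.1, so that the $k$ coordinates decouple. Change one entry of $g_1^{(b)}$ from $-1/2$ to $1/2$, and let $\delta u_j,\delta v_j$ be the resulting changes in that coordinate.

For $1\le j<p$, apply (1.3) to the equations of processors $j+1,\dots,p$. This gives $\delta v_j=-\gamma_j\delta u_j$ with $|\gamma_j|\le1/2$, and $|\delta v_{j+1}|\le|\delta u_j|/2$. The top equation of processor $j+1$ then gives $|\delta v_j|\ge\epsilon|\delta u_j|/2$. The bottom equations read

$$
(1-\epsilon\gamma_1)\,\delta u_1=1,\qquad(1-\epsilon\gamma_j)\,\delta u_j=-\epsilon s\,\delta u_{j-1}\quad(2\le j<p).
$$

Hence $|\delta v_{r+1}|\ge(\epsilon/4)(\epsilon^2\tau/2)^r$.

The owner of $v_{r+1}$ is processor $r+2$, which cannot be influenced by processor 1 within $r$ rounds. Its output has the same distribution for both systems. Therefore $|\delta v_{r+1}|\le2^{1-L}$, and the claim follows. ∎

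The truncated variant succeeds as soon as $L/r\le\log(1/\tau)-\log(2\kappa)$. Under the assumptions of Theorem 5.4, it thus reaches every attainable accuracy to within $O(\log(2d\kappa))$ bits per round.

## 6. Conclusion

We have determined the leading term, at high accuracy, of the communication needed to solve a strictly diagonally dominant partitioned system with a balanced pattern. Each unknown costs one word, and each coupling coefficient costs one word divided by the number of rounds. No choice of preconditioner, compression, or local computation improves on this in the worst case.

For banded systems with sufficiently long partitions, the truncated SPIKE algorithm is optimal among all two-round algorithms, including the leading constant. With low precision tips and iterative refinement, it is optimal for any fixed number of rounds. In the range covered by Theorem 5.2, the truncation error studied in [14] governs the cost of the problem itself.

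Our estimates do not determine the cost when $L/r=O(\Lambda)$. They also leave a gap for banded systems with $(2d)^{-q}<\tau\le d^{-q}$ and $\tau^r>2^{-L}$. The sharp constants for general unbalanced patterns, and for matrices whose values are symmetric, remain open.

## References

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980).

[2] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems, 2015.

[3] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, *Minimizing communication in numerical linear algebra*, SIAM J. Matrix Anal. Appl., 32 (2011).

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68 (2004).

[5] H. Busemann, *Volume in terms of concurrent cross-sections*, Pacific J. Math., 3 (1953).

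[6] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018).

[7] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A, 43 (1986).

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[10] S. W. Drury, *Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms*, Illinois J. Math., 28 (1984).

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, in Proc. STOC, 2024.

[12] J. H. Korhonen and D. Alistarh, *Towards tight communication lower bounds for distributed optimisation*, arXiv:2010.08222.

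[13] Z.-Q. Luo and J. N. Tsitsiklis, *On the communication complexity of distributed algebraic computation*, J. ACM, 40 (1993).

[14] C. C. K. Mikkelsen and M. Manguoglu, *Analysis of the truncated SPIKE algorithm*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1500–1519.

[15] OpenAI, *Memory and precision in noiseless Gaussian regression*, preprint, github.com/openai/math, 2026.

[16] E. Polizzi and A. H. Sameh, *A parallel hybrid banded system solver: the SPIKE algorithm*, Parallel Comput., 32 (2006).

[17] A. H. Sameh and D. J. Kuck, *On stable parallel linear system solvers*, J. ACM, 25 (1978).

[18] V. Sharan, A. Sidford, and G. Valiant, *Memory-sample tradeoffs for linear regression with small error*, in Proc. STOC, 2019.

[19] E. Solomonik, E. Carson, N. Knight, and J. Demmel, *Trade-offs between synchronization, communication, and computation in parallel linear algebra computations*, ACM Trans. Parallel Comput., 3 (2016).

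[20] J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity, 3 (1987).

[21] S. S. Vempala, R. Wang, and D. P. Woodruff, *The communication complexity of optimization*, in Proc. SODA, 2020.
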